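# All-Support Screening For Sparsity Constrained Convex Quadratic Programming: Compact Formulations and Limits of the Screening Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening removes non-optimal support patterns from a mixed-integer model before branching starts. For Sparsity-constrained Convex Quadratic Programming (SCQP), the rule of Tan and Wang certifies one pattern at a time from one relaxed support, and it is never stronger than re-optimizing the perspective relaxation on that pattern. This paper gives an All-support Cut Generation (ACG) rule. From one solve of the relaxation, it builds a linear formulation that retains every optimal support. Up to a prescribed margin in objective value, the formulation implies the screening cuts of every length from every relaxed support. It also implies all linear inequalities obtainable from any two supports jointly, including cuts that re-optimization of the perspective or semidefinite relaxation misses. For bounded normalized curvature and relative margin $\varepsilon$, its size is $d^{O(1/\varepsilon^2)}$ in dimension $d$, at every sparsity level. We prove that the exponent in our general size bound is optimal up to a constant factor, and that the earlier rule can need exponentially many supports to give the same guarantee. We also characterize the closure of screening cuts and bound how deeply it can cut.

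## 1 Introduction & Preliminary

Screening is a presolving technique that compares relaxation bounds with the value of a known solution. When a partial assignment of the binary variables cannot match that value, it is discarded before Branch-and-Bound begins.

We study screening for SCQP,

$$v^*:=\min_{\beta\in\mathbb R^d}\ \mathcal L(\beta)+\gamma\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k,\tag{1}$$

where $\mathcal L$ is quadratic with Hessian $Q\succeq0$, $\gamma>0$, $d\ge2$ and $1\le k\le d$. Let $Z^k_{\rm relax}:=\{z\in[0,1]^d:\mathbf 1^\top z\le k\}$, and let $Z^k$ be its set of binary points. The perspective relaxation is

$$v_{\rm relax}:=\min_{z\in Z^k_{\rm relax}}f(z),\qquad f(z):=\min_\beta\ \mathcal L(\beta)+\gamma\sum_i\beta_i^2/z_i,\tag{2}$$

where $z_i=0$ forces $\beta_i=0$ and $0/0:=0$. Write $\beta(z)$ for the inner minimizer and $p(z):=-\nabla\mathcal L(\beta(z))/\gamma$ for its Fenchel multiplier.

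Fix an upper bound $v_{\rm ub}\ge v^*$, and put

$$g:=v_{\rm ub}-v_{\rm relax},\qquad F^*:=\{z\in Z^k:f(z)\le v_{\rm ub}\}.$$

The set $F^*$ contains all optimal supports. An inequality is *safe* if it holds on $F^*$.

A *pattern* is a pair of disjoint index sets $(S,N)$ with $|S|\le k$. Imposing $z_S=\mathbf 1$ and $z_N=\mathbf 0$ gives the sets $Z^k(S,N)$ and $Z^k_{\rm relax}(S,N)$. The minima of $f$ over them are $v^*(S,N)$ and $v_{\rm relax}(S,N)$. The *screening cut* of the pattern is

$$\sum_{i\in S}(1-z_i)+\sum_{i\in N}z_i\ge1.\tag{3}$$

Our starting point is the Screening-based Cut Generation (SCG) rule.

**Proposition 1** (Restatement of Theorem 1 of Tan and Wang (2026); SCG rule)**.** *Let $\bar z\in Z^k_{\rm relax}$, $\bar\beta=\beta(\bar z)$ and $\bar p=p(\bar z)$. The cut (3) is safe if*

$$v^{\rm lb}(\bar z,S,N):=\mathcal L(\bar\beta)+\gamma\langle\bar p,\bar\beta\rangle-\frac\gamma4\max_{z\in Z^k(S,N)}\sum_i\bar p_i^2z_i\ >\ v_{\rm ub}.\tag{4}$$

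Their multi-support variant takes the largest of these bounds over a heuristically chosen list of supports. They leave open the description of the closure of screening cuts from a given relaxation, and the limits of that closure.

We briefly review related work. Single-variable screening from (2) is due to Atamtürk and Gómez (2020). Multi-variable cuts for ridge regression appear in Tan and Wang (2025). Tan and Wang (2026) also report a 2024 talk on logic rules by Deza, Gómez and Atamtürk. Li et al. (2024) obtain optimality cuts by re-optimizing a relaxation for each pattern. More recently, Hou et al. (2026) derived screening cuts from a dual solution of a semidefinite relaxation, and Wada et al. (2026) extended variable screening to linearly constrained portfolios. These screening rules use a chosen dual solution or treat patterns one by one.

On the polyhedral side, Bazzi et al. (2017) and Fiorini et al. (2017) give quasi-polynomial formulations implying the cover inequalities of one knapsack. Bienstock and Zuckerberg (2006) and Eisenbrand et al. (2026) approximate Gomory closures of covering and packing systems. Bodur et al. (2018) study the aggregation closure of such systems, of which our Definition 1 is a nonlinear analogue. These results do not cover (2), which yields a continuum of cardinality-constrained knapsacks whose weights depend quadratically on the dual vector. This leads to our question:

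*Can the cuts from all relaxed supports and all patterns be enforced at polynomial cost, and how strong are they together?*

### 1.1 Main Contributions & Paper Organization

1. *Section 2 introduces the ACG rule.* Theorem 1 replaces the bound in (4) by a bound that is at least $v_{\rm relax}(S,N)$. It replaces the single cut by a compact formulation that treats all supports and all patterns together. Proposition 1 is a consequence.

2. *Section 3 studies the closure.* We identify the closure of SCG cuts and give an explicit region that no such cut can enter (Theorem 2). We then give a separation procedure whose cost does not depend on the gap $g$.

3. *Section 4 compares the rules on explicit instances.* The SCG rule can need exponentially many supports where ACG has polynomial size. ACG finds cuts that perspective and semidefinite re-optimization both miss. The exponent in Theorem 1 is optimal up to a constant factor for one or two supports (Theorem 3).

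The results are theoretical. The formulation enforces cuts that are certified with a positive margin, and Theorem 3 shows that its guarantee cannot hold at polynomial size without one. The constants in our exponents are large, and we make no claim about running times in a solver.

### 1.2 Notation

We write $[\![d]\!]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, and $e_U$ for the indicator vector of a set $U$. A *formulation* of a polytope is a linear system, possibly with extra variables, that projects onto it. Its *size* is its number of inequalities. Construction costs count real arithmetic operations, including square roots and rounding, once (2) has been solved.

## 2 ACG Rule

We first place the information from all supports in one family. Let $\hat z$ solve (2), and put $\hat\beta=\beta(\hat z)$ and $\hat p=p(\hat z)$. Choose $A\in\mathbb R^{n\times d}$ with $n\le d$ and $A^\top A=Q/2$, and denote its columns by $a_i$. For $u\in\mathbb R^n$, define

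$$b_i:=\frac{a_i}{\sqrt\gamma},\qquad s_i(u):=\Big(\frac{\sqrt\gamma}{2}\hat p_i+\langle b_i,u\rangle\Big)^2,$$

$$D(u,z):=\mathcal L(\hat\beta)+\gamma\langle\hat p,\hat\beta\rangle+2\langle u,A\hat\beta\rangle-\|u\|^2-\langle s(u),z\rangle.\tag{5}$$

We call $u$ a *certificate* and $s_i(u)$ its *scores*. The next proposition is standard Fenchel duality; its proof is in Appendix A.1.

**Proposition 2.** *For $\bar z\in Z^k_{\rm relax}$, let $u(\bar z):=A(\hat\beta-\beta(\bar z))$.*

1. *$D(u,\bar z)\le f(\bar z)$ for all $u$, with equality at $u=u(\bar z)$.*
2. *$v^{\rm lb}(\bar z,S,N)=\min_{z\in Z^k(S,N)}D(u(\bar z),z)$.*
3. *If $\bar z$ minimizes $f$ over $Z^k_{\rm relax}(S,N)$, then $v^{\rm lb}(\bar z,S,N)=v_{\rm relax}(S,N)$. In particular, $\min_{z\in Z^k}D(0,z)=v_{\rm relax}$.*

**Definition 1** (Survivors, closure and joint bound)**.** For a margin $\eta\ge0$ and an integer $m\ge1$, let

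$$\begin{aligned}
F_\eta(u_1,\dots,u_m)&:=\{z\in Z^k:\ D(u_j,z)\le v_{\rm ub}+\eta\ \text{ for all }j\},\\
\mathcal C_m(\eta)&:=\bigcap_{u_1,\dots,u_m\in\mathbb R^n}\operatorname{conv}F_\eta(u_1,\dots,u_m),\\
v_m(S,N)&:=\sup_{u_1,\dots,u_m}\ \min_{z\in Z^k(S,N)}\ \max_j D(u_j,z).
\end{aligned}$$

Thus $\mathcal C_m(\eta)$ satisfies every linear inequality that holds for the survivors of some $m$ certificates. Proposition 2 gives the hierarchy

$$v^*(S,N)\ \ge\ \cdots\ \ge\ v_2(S,N)\ \ge\ \underbrace{v_1(S,N)=v_{\rm relax}(S,N)}_{\text{exact re-optimization}}\ \ge\ \underbrace{\max_t v^{\rm lb}(\bar z^{(t)},S,N)}_{\text{multi-support SCG}}.\tag{6}$$

Let $\theta$ be the $k$-th largest entry of $s(0)$. Define

$$I:=\{i:|s_i(0)-\theta|\le g\},\qquad \mu:=\max_i\|b_i\|^2=\max_i\frac{Q_{ii}}{2\gamma},\qquad \rho:=\max_{i\in I}\|b_i\|^2s_i(0)=\max_{i\in I}\frac{Q_{ii}\hat p_i^2}{8}.$$

The parameter $\mu$ is the normalized curvature. It equals $1/\gamma$ for mean squared loss with standardized columns. The parameter $\rho$ is the largest second-order change in $\mathcal L$ caused by moving one coefficient $i\in I$ from $0$ to $\hat p_i/2$.

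**Theorem 1** (ACG rule)**.** *Let $\eta>0$ and $m\ge1$, and put*

$$\sigma:=\frac{(1+\mu)(g+\eta)+\sqrt{\rho(g+\eta)}}{\eta}.$$

*One can construct a formulation of a polytope $P$ such that*

$$\operatorname{conv}F^*\ \subseteq\ P\ \subseteq\ \mathcal C_m(\eta).\tag{7}$$

*Its size and construction cost are $d^{O(\sigma^2)}$ for $m\le2$, and $d^{O((50m\sigma)^m)}$ for $m\ge3$, with absolute implied constants. In particular, $P$ satisfies the cut (3) simultaneously for all patterns with*

$$v_m(S,N)>v_{\rm ub}+\eta.\tag{8}$$

The difficulty is that polynomially many certificates can approximate all relevant score vectors only coordinate by coordinate. The errors then add up over $k$ coordinates. We avoid this by using an approximate certificate only to *group* the features. Requiring an integer total in each group reduces the error to that of $2m$ coordinates, whatever $k$ is.

We need two claims, proved in Appendices A.2 and A.3. The first is the perceptron covering argument (see Zhang, 2002). The second is vertex rounding in the style of Beck and Fiala (1981).

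**Claim 1.** *For $R\ge0$ and $0<\kappa\le1$, one can list a set $\mathcal N$ of at most $(2d+1)^{1/\kappa^2}$ vectors with the following property. For every $\|\Delta\|\le R$, some $\Delta'\in\mathcal N$ satisfies $|\langle b_i,\Delta-\Delta'\rangle|\le\kappa R\|b_i\|$ for all $i$.*

**Claim 2.** *Let $\Pi$ be a partition of $J\subseteq[\![d]\!]$. Let $z\in Z^k_{\rm relax}$ be binary outside $J$ and have an integer sum on each cell of $\Pi$. Suppose that each of the vectors $s^1,\dots,s^m$ varies by at most $\alpha$ on each cell. Then $z$ is a convex combination of points $z'\in Z^k$ with $|\langle s^j,z'-z\rangle|\le m\alpha$ for all $j$.*

We first treat all certificates in one ball.

**Proposition 3.** *Let $J\ne\emptyset$ be such that each coordinate outside $J$ has a known common value on $F^*$. Suppose that $u_0\in\mathbb R^n$, $R\ge0$, $\theta_0\in\mathbb R$ and $\Lambda\ge\eta>0$ satisfy, for all $i\in J$,*

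$$|s_i(u_0)-\theta_0|\le\Lambda,\qquad(1+\mu)R^2+R\|b_i\|\sqrt{s_i(u_0)}\le\Lambda.\tag{9}$$

*Then one can construct a polytope $P\supseteq F^*$ such that*

$$P\subseteq\operatorname{conv}F_\eta(u_1,\dots,u_m)\quad\text{whenever }\|u_j-u_0\|\le R\text{ for all }j.$$

*Its size and construction cost are $d^{O(E)}$, where $E=(50m\Lambda/\eta)^{\max\{m,2\}}$.*

*Proof.* **Step 1: a linear model of the ball.** Put $r(z):=\frac12\nabla_uD(u_0,z)$, which is affine in $z$. Expanding (5) gives

$$D(u_0+\Delta,z)=D(u_0,z)+2\langle\Delta,r(z)\rangle-\|\Delta\|^2-\sum_iz_i\langle b_i,\Delta\rangle^2.\tag{10}$$

Let $h:=\sqrt{\eta/d}$, and let $\mathcal G$ consist of the multiples of $h$ of absolute value at most $\sqrt\Lambda+h$. Let $K$ be the set of $z\in Z^k_{\rm relax}$ that take the known values outside $J$ and admit $\xi,t\in\mathbb R^n$ and $\zeta,t'\in\mathbb R^d$ with

$$\begin{gathered}
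r(z)=\xi+\sum_i\zeta_ib_i,\qquad D(u_0,z)+\sum_lt_l+\sum_it'_i\le v_{\rm ub},\\
t_l\ge2a\xi_l-a^2,\qquad t'_i\ge2a\zeta_i-a^2z_i\qquad(a\in\mathcal G,\ l\in[\![n]\!],\ i\in[\![d]\!]).
\end{gathered}\tag{11}$$

The last inequalities are perspective cuts (Frangioni and Gentile, 2006). The system has size $O(d^{3/2}\sqrt{\Lambda/\eta})$.

To see that $F^*\subseteq K$, take $z\in F^*$ and let $\Delta$ maximize (10). Set

$$\xi=\Delta,\qquad\zeta_i=z_i\langle b_i,\Delta\rangle,\qquad t_l=\Delta_l^2,\qquad t'_i=z_i\langle b_i,\Delta\rangle^2.$$

Stationarity gives the equation in (11). The left side of the next constraint equals the maximum of (10), which is $f(z)\le v_{\rm ub}$. The remaining constraints hold because squares are nonnegative.

Now let $z\in K$ and $\|\Delta\|\le R$. By (9), the numbers $\Delta_l$ and $\langle b_i,\Delta\rangle$ lie in $[-\sqrt\Lambda,\sqrt\Lambda]$. Any $a$ in this interval is a convex combination of two adjacent grid points. The same combination of their squares is at most $a^2+h^2/4$. Hence

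$$t_l\ge2\Delta_l\xi_l-\Delta_l^2-\tfrac{h^2}4,\qquad t'_i\ge2\langle b_i,\Delta\rangle\zeta_i-z_i\langle b_i,\Delta\rangle^2-\tfrac{h^2}{4}z_i.$$

Summing these inequalities and using (10) and (11), we obtain

$$D(u_0+\Delta,z)\le v_{\rm ub}+(n+k)h^2/4\le v_{\rm ub}+\eta/2.\tag{12}$$

**Step 2: a short list of partitions.** Put

$$\omega:=\frac{\eta}{6m},\qquad\kappa:=\frac{\omega}{3\Lambda},\qquad B:=\frac{50m\Lambda}{\eta},$$

and take $\mathcal N$ from Claim 1. Each $\Delta'\in\mathcal N$ partitions $J$ according to the value of $\lfloor s_i(u_0+\Delta')/\omega\rfloor$. Let $\mathcal P$ be the list of those partitions that have at most $B$ nonempty cells.

We show that for every $\|\Delta\|\le R$, the vector $s(u_0+\Delta)$ varies by at most $\eta/(2m)$ on each cell of some partition in $\mathcal P$. Choose $\Delta'$ by Claim 1. For $i\in J$, expanding the squares and using (9) gives

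$$|s_i(u_0+\Delta')-s_i(u_0+\Delta)|\le\kappa\Big(2R\|b_i\|\sqrt{s_i(u_0)}+3\mu R^2\Big)\le3\kappa\Lambda=\omega,$$

$$|s_i(u_0+\Delta)-\theta_0|\le\Lambda+2R\|b_i\|\sqrt{s_i(u_0)}+\mu R^2\le3\Lambda.$$

The scores $s_i(u_0+\Delta')$ therefore lie within $4\Lambda$ of $\theta_0$. Their partition has at most $8\Lambda/\omega+2\le B$ cells, so it belongs to $\mathcal P$. On each cell, $s(u_0+\Delta)$ varies by at most $3\omega=\eta/(2m)$.

**Step 3: the formulation.** For each common refinement $\Pi$ of $m$ partitions from $\mathcal P$, with repetitions allowed, define

$$P_\Pi:=\operatorname{conv}\Big\{z\in K:\ \sum_{i\in C}z_i\in\mathbb Z\ \text{ for all }C\in\Pi\Big\},\qquad P:=\bigcap_\Pi P_\Pi.\tag{13}$$

The points of $F^*$ are binary and lie in $K$, so $F^*\subseteq P$.

Each $P_\Pi$ is the convex hull of at most $(k+1)^{B^m}$ slices of $K$, one for each vector of cell sums. Following Balas (1998), take one copy of the system for each slice and multiply its constants by a weight $\lambda\ge0$. Require the weights to sum to one and the copies of $z$ to sum to $z$. Each copy of $z$ lies between $\mathbf 0$ and $\lambda\mathbf 1$, so copies of weight zero contribute nothing. This system projects exactly onto $P_\Pi$.

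There are at most $(2d+1)^{m/\kappa^2}$ refinements. The total size and cost are thus

$$d^{O(m^3\Lambda^2/\eta^2+B^m)}=d^{O(E)}.$$

**Step 4: the inclusion.** Fix $u_1,\dots,u_m$ in the ball. Choose a partition for each by Step 2, and let $\Pi$ be their common refinement. Consider $z\in K$ with integer cell sums. By Claim 2 with $\alpha=\eta/(2m)$ and by (12), $z$ is a convex combination of points $z'\in Z^k$ with

$$D(u_j,z')=D(u_j,z)-\langle s(u_j),z'-z\rangle\le v_{\rm ub}+\eta\quad\text{for all }j.$$

Hence $P\subseteq P_\Pi\subseteq\operatorname{conv}F_\eta(u_1,\dots,u_m)$. □

It remains to show that one ball suffices. The argument adapts the gap-safe sphere of Fercoq et al. (2015).

*Proof of Theorem 1.* The sum of the $k$ largest entries of $s(0)$ is $k\theta+\sum_i(s_i(0)-\theta)_+$. By Proposition 2(3), every $z\in Z^k$ therefore satisfies

$$D(0,z)-v_{\rm relax}=\theta(k-\mathbf 1^\top z)+\sum_i(s_i(0)-\theta)_+(1-z_i)+\sum_i(\theta-s_i(0))_+z_i.$$

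All terms on the right are nonnegative, and the left side is at most $g$ on $F^*$. So on $F^*$ we have $z_i=1$ if $s_i(0)>\theta+g$, and $z_i=0$ if $s_i(0)<\theta-g$.

Apply Proposition 3 with

$$J=I,\qquad u_0=0,\qquad\theta_0=\theta,\qquad R=\sqrt{g+\eta},\qquad\Lambda=\sigma\eta.$$

Condition (9) holds by the definitions of $I$, $\rho$ and $\sigma$. This gives a polytope $P\supseteq F^*$ of the stated size.

Now let $\|u\|>R$ and $\tau:=R/\|u\|\in(0,1)$. For $z\in Z^k$, the function $D(\cdot,z)+\|\cdot\|^2$ is concave. Also $D(0,z)\ge v_{\rm ub}-g$ and $\tau\|u\|^2\ge g+\eta$. Hence

$$\begin{aligned}
D(\tau u,z)&\ge\tau D(u,z)+(1-\tau)\big(D(0,z)+\tau\|u\|^2\big)\\
&\ge\tau D(u,z)+(1-\tau)(v_{\rm ub}+\eta).
\end{aligned}$$

It follows that $F_\eta(\tau u)\subseteq F_\eta(u)$. Any certificate outside the ball can therefore be replaced by one inside it without enlarging the survivor set. This proves (7).

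Finally, suppose that (8) holds. Then some $F_\eta(u_1,\dots,u_m)$ is disjoint from $Z^k(S,N)$. All its points satisfy (3), so $P$ does too. □

**Corollary 1.** *Let $0<\varepsilon\le1$ and $g+\rho>0$. A formulation of size $d^{O((1+\mu)^2/\varepsilon^2)}$ retains all optimal supports and implies (3) for every pattern with $v_2(S,N)>v_{\rm ub}+\varepsilon(g+\rho)$.*

*Proof.* For $\eta=\varepsilon(g+\rho)$, we have $\sigma\le4(1+\mu)/\varepsilon$. □

This exponent does not depend on $k$, on the length of the pattern, or on the rank or largest eigenvalue of $Q$. No assumption on ties is needed.

Theorem 1 also contains Proposition 1: if (4) holds, then (6) gives (8) for all sufficiently small $\eta$. At a fixed $\eta$, any explicit list of safe cuts may be appended to $P$, including SCG cuts with a smaller margin.

## 3 Closure of Screening Cuts

### 3.1 Characterization and Depth

Let $\mathcal C_{\rm SCG}$ be the set of points of $Z^k_{\rm relax}$ that satisfy all SCG cuts from all supports. The left side of (3) is the $\ell_1$-distance from $z$ to the face of the cube defined by $(S,N)$. Proposition 2 thus gives the following description.

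**Corollary 2.** *A point $z\in Z^k_{\rm relax}$ lies in $\mathcal C_{\rm SCG}$ if and only if every face of the cube at $\ell_1$-distance less than one from $z$ meets $\{y\in Z^k_{\rm relax}:f(y)\le v_{\rm ub}\}$. Moreover, $\mathcal C_1(0)\subseteq\mathcal C_{\rm SCG}$.*

The next theorem bounds the depth of both closures by the largest score of a single feature.

**Theorem 2.** *Let $\bar z\in Z^k_{\rm relax}$, $\bar u=u(\bar z)$ and $W=\max_is_i(\bar u)$.*

- ***Case 1.*** *If $f(\bar z)>v_{\rm ub}$, then $\bar z\notin\mathcal C_1(0)$.*
- ***Case 2.*** *If $f(\bar z)\le v_{\rm ub}-(1+\mu)W$, then $\bar z\in\mathcal C_1(0)$.*
- ***Case 3.*** *If $f(\bar z)\le v_{\rm ub}$, then $\bar z\in\operatorname{conv}F_0(u)$ whenever $\|u-\bar u\|\ge2\sqrt{(1+\mu)W}$.*

*Proof.* In Case 1, the inequality $D(\bar u,z)\le v_{\rm ub}$ holds on $\mathcal C_1(0)$ and fails at $\bar z$.

For the other cases, fix $u=\bar u+\Delta$. We round $\bar z$ by systematic sampling (Madow, 1949). Starting at zero, lay out consecutive half-open intervals of lengths $\bar z_i$ in nonincreasing order of $s_i(u)$. Let $\phi$ equal $s_i(u)$ on interval $i$, and zero after the last interval.

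Draw $x$ uniformly from $[0,1)$. Set $z'_i=1$ exactly when interval $i$ meets $x+\mathbb Z$. Then $z'\in Z^k$ and $\mathbb E z'=\bar z$. Since $\phi$ is nonincreasing,

$$\langle s(u),z'\rangle=\sum_{j\ge0}\phi(x+j)\ge\int_1^\infty\phi=\langle s(u),\bar z\rangle-\sum_i\lambda_is_i(u),$$

where $\lambda_i$ is the length of the part of interval $i$ inside $[0,1)$. We have $0\le\lambda_i\le\bar z_i$ and $\sum_i\lambda_i\le1$. Expanding the scores around $\bar u$ gives

$$\sum_i\lambda_is_i(u)\le W+2\sqrt{\mu W}\,\|\Delta\|+\sum_i\bar z_i\langle b_i,\Delta\rangle^2.$$

Because $\bar u$ maximizes $D(\cdot,\bar z)$, equation (10) gives

$$D(u,\bar z)=f(\bar z)-\|\Delta\|^2-\sum_i\bar z_i\langle b_i,\Delta\rangle^2.$$

Combining the last three displays, every outcome $z'$ satisfies

$$D(u,z')\le f(\bar z)+(1+\mu)W-\big(\|\Delta\|-\sqrt{\mu W}\big)^2.$$

Under the hypothesis of Case 2 or Case 3, the right side is at most $v_{\rm ub}$. Hence $\bar z\in\operatorname{conv}F_0(u)$. □

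In particular, if $g\ge(1+\mu)\max_is_i(0)$, then $\hat z$ satisfies every SCG cut from every support. Adding all of them leaves the root bound unchanged.

### 3.2 Separation Without Dependence on the Gap

The exponent in Theorem 1 grows with $g/\eta$. To separate one given point, we can center the ball at that point's own certificate, which removes this dependence.

**Algorithm 1** (input: $\bar z\in Z^k_{\rm relax}$ and $0<\varepsilon\le1$).

- **Step 1.** Compute $\bar u$ and $W$. If $f(\bar z)>v_{\rm ub}$, return the cut $D(\bar u,z)\le v_{\rm ub}$. If Case 2 of Theorem 2 holds, accept.
- **Step 2.** Build $P$ by Proposition 3 with $m=1$, $J=[\![d]\!]$, $u_0=\bar u$, $\theta_0=0$, and
$$R=2\sqrt{(1+\mu)W},\qquad\Lambda=6(1+\mu)^2W,\qquad\eta=\varepsilon W.$$
- **Step 3.** If $\bar z\in P$, accept. Otherwise return an inequality separating $\bar z$ from $P$.

**Corollary 3.** *Algorithm 1 solves at most one linear program, of size $d^{O((1+\mu)^4/\varepsilon^2)}$. It either returns a safe cut violated by $\bar z$, or certifies that $\bar z\in\mathcal C_1(\varepsilon W)$.*

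*Proof.* Step 2 is reached only if $W>0$, and its parameters satisfy (9). Returned cuts are safe by Proposition 2(1) and because $F^*\subseteq P$. If $\bar z\in P$, Proposition 3 covers the certificates inside the ball. Case 3 of Theorem 2 covers those outside. □

## 4 Comparison on Explicit Instances

This section addresses three questions. (**T1**) *Can a short list of supports give the SCG rule the same strength?* (**T2**) *Does ACG go beyond exact re-optimization?* (**T3**) *Can the formulation be made substantially smaller?*

### 4.1 Setup

All instances have $\gamma=1$ and

$$\mathcal L(\beta)=\|A\beta-y\|^2-2\cdot\mathbf 1^\top\beta,$$

where $Az=y$ has a binary solution with $\mathbf 1^\top z=k$. Since $\beta_i^2/z_i-2\beta_i\ge-z_i$, we have $v^*=v_{\rm relax}=-k$. This value is attained exactly when $\beta=z$, $Az=y$ and $\mathbf 1^\top z=k$. Hence $\hat p=2\cdot\mathbf 1$, $\mu=\rho=\max_i\|a_i\|^2$, and

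$$D(u,z)=-\mathbf 1^\top z+2\langle u,y-Az\rangle-\|u\|^2-\sum_iz_i\langle a_i,u\rangle^2.\tag{14}$$

The *matching instance* has $n\ge10$ rows, $y=\mathbf 1$, $k=n$ and $v_{\rm ub}=-n$. Its columns are:

- an edge column $e_{\{v,w\}}$ for each edge of the complete graph $K_n$;
- a vertex column $e_{\{v\}}$ for each vertex;
- $n$ zero columns.

Every matching $M$ extends to an optimal support by adding the unmatched vertices and $|M|$ zero columns. Here $d\le n^2$, $g=0$ and $\mu=\rho=2$, so $\sigma=3+\sqrt{2/\eta}$. The next claim is proved in Appendix A.4.

**Claim 3.** *In the matching instance, let $U$ be a set of vertices, $t=1/(3|U|+2)$ and $z\in Z^k$. If $\langle e_U,Az\rangle>|U|$, then $D(-te_U,z)\ge v_{\rm ub}+t$. If $\langle e_U,Az\rangle<|U|$, then $D(te_U,z)\ge v_{\rm ub}+t$.*

### 4.2 Results

**(T1)** The multi-support SCG rule can need exponentially many supports.

**Proposition 4.** *There are instances with $d=2n$ and $\sigma\le15$ on which at least $\frac12e^{n/250}$ supports are needed for their SCG cuts to imply all cuts with $v_{\rm relax}(S,N)>v_{\rm ub}+\eta$.*

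*Proof.* Take $A=n^{-1/2}[\,I_n\ \ 0\,]$, $y=n^{-1/2}\mathbf 1$, $k=n$, $v_{\rm ub}=-n+0.3$ and $\eta=0.1$. Then $\mu=\rho=1/n$, and so $\sigma\le15$.

For $U\subseteq[\![n]\!]$, put $z^U=(\mathbf 1-e_U,\ e_U)$. By (14),

$$D(u,z^U)\le-n+2\langle u,e_U\rangle/\sqrt n-\|u\|^2,$$

with equality at $u=e_U/\sqrt n$. If $|U|\ge n/2$, it follows that $f(z^U)\ge-n+\frac12>v_{\rm ub}+\eta$. The cut excluding $z^U$ is then among those required.

A cut from certificate $u$ can exclude $z^U$ only if $D(u,z^U)>v_{\rm ub}$. This forces $u\ne0$ and

$$\langle u,e_U\rangle>\tfrac{\sqrt n}{2}\big(0.3+\|u\|^2\big)\ge\sqrt{0.3n}\,\|u\|.$$

For a uniformly random $U$, the left side has mean at most $\sqrt n\,\|u\|/2$. By Hoeffding's inequality, the event has probability at most

$$\exp\big(-2n(\sqrt{0.3}-\tfrac12)^2\big)\le e^{-n/250}.$$

At least half of all sets have $|U|\ge n/2$, so a union bound finishes the proof. □

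**(T2)** For (1), the semidefinite relaxation of Hou et al. (2026) replaces $\beta\beta^\top$ in the objective by a matrix $X\succeq\beta\beta^\top$ and requires $\sum_i\beta_i^2/X_{ii}\le k$.

**Proposition 5.** *The matching instance has a pattern $(\emptyset,N)$ whose cut is implied by Theorem 1 with $m=2$ and $\sigma=9$. With the coordinates in $N$ set to zero, neither the perspective relaxation nor this semidefinite relaxation has value above $v_{\rm ub}$.*

*Proof.* Choose disjoint sets $U,U'$ of five vertices each. Let $N$ consist of the edges leaving $U$ and the vertex columns of $U$. For $z\in Z^k(\emptyset,N)$, the number $\langle e_U,Az\rangle$ is even, so it differs from five. Claim 3 gives $v_2(\emptyset,N)\ge v_{\rm ub}+1/17$. Taking $\eta=1/18$ gives (8) with $\sigma=9$.

Define $z$ to be $1/4$ on the edges inside $U$ and inside $U'$. Let it be one on the vertex columns outside $U\cup U'$ and on five zero columns, and zero elsewhere. Then $Az=\mathbf 1$, $\mathbf 1^\top z=n$ and $z_N=0$. Hence $v_{\rm relax}(\emptyset,N)=v_{\rm ub}$.

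For the semidefinite relaxation we use the standard pseudo-moments of an odd clique (cf. Grigoriev, 2001). Let $G$ be the adjacency matrix of the disjointness relation on the edges of $K_5$. This is the Petersen graph. It has eigenvalue $3$ on $\mathbf 1$, and its other eigenvalues are $1$ and $-2$. Therefore

$$\Sigma_0:=\tfrac14I_{10}+\tfrac18G-\tfrac1{16}\mathbf 1\mathbf 1^\top\succeq0.$$

The quadratic form of $\Sigma_0$ vanishes on the indicator of the four edges at any vertex.

Let $\Sigma$ have the block $\Sigma_0$ on each of the two cliques and zeros elsewhere. Put $\beta=z$ and $X=zz^\top+\Sigma$. Then $\operatorname{diag}X=z$, so the pair is feasible and vanishes on $N$. Its objective value is

$$\|Az-\mathbf 1\|^2+\operatorname{tr}(A\Sigma A^\top)+\operatorname{tr}X-2\cdot\mathbf 1^\top z=-n.\qquad\square$$

**(T3)** Let $M_n$ be the matching polytope of $K_n$. We use two published results.

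- By Edmonds (1965), $M_n$ consists of the nonnegative edge vectors with total at most one at each vertex and total at most $(|U|-1)/2$ inside each odd set $U$.
- By Sinha (2018), there is an absolute constant $c\in(0,1)$ with the following property for $2/n\le\delta\le1$. Every polytope between $M_n$ and $(1+\delta)M_n$ needs a formulation of size at least $\binom n{\lfloor c/\delta\rfloor}$.

**Theorem 3.** *For every sufficiently large integer $\ell$ and every $n\ge\ell^2$, the matching instance with $\eta=1/(3\ell+3)$ has $\sigma^2=\Theta(\ell)$. On this instance, every polytope $P$ with $\operatorname{conv}F^*\subseteq P\subseteq\mathcal C_1(\eta)$ needs a formulation of size $d^{\Omega(\sigma^2)}$.*

*Proof.* We have $\sigma=3+\sqrt{6\ell+6}$. Let $P'$ be the projection of $P$ onto the edge coordinates. Then $M_n\subseteq P'$.

Let $|U|\le\ell$ and $t=1/(3|U|+2)>\eta$. By Claim 3, every $z\in F_\eta(-te_U)$ satisfies $\langle e_U,Az\rangle\le|U|$. For singletons this gives the degree constraints. Since $z$ is binary, it also shows that $z$ selects at most $\lfloor|U|/2\rfloor$ edges inside $U$. Thus $P'$ satisfies all degree constraints and all odd-set constraints with $|U|\le\ell$.

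For a larger odd set, the degree constraints bound the total inside $U$ by

$$\frac{|U|}2\le\Big(1+\frac1\ell\Big)\frac{|U|-1}2.$$

Hence $P'\subseteq(1+1/\ell)M_n$. Sinha's theorem gives size at least

$$\binom n{\lfloor c\ell\rfloor}\ge(n/\ell)^{\lfloor c\ell\rfloor}\ge d^{\lfloor c\ell\rfloor/4}.\qquad\square$$

Since $\mathcal C_2(\eta)\subseteq\mathcal C_1(\eta)$, this matches Theorem 1 for both $m=1$ and $m=2$. These instances have $g=0$ and $\mu=2$, so the term involving $\rho$ cannot be dropped from $\sigma$.

**Remark 1.** The set $\mathcal C_m(\eta)$ in (7) cannot be replaced by the hull of the supports with $f(z)\le v_{\rm ub}+\eta$. In the matching instance with $\eta=1/6$, Claim 3 shows that all such supports satisfy $Az=\mathbf 1$. Their hull therefore projects onto $M_n$, which needs size $2^{\Omega(n)}$ (Rothvoss, 2017), although $\sigma<7$.

## 5 Conclusion & Future Directions

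The ACG rule removes the need to choose supports or enumerate patterns. Up to a margin, one compact formulation enforces every screening cut obtainable from the perspective relaxation, together with cuts that exact re-optimization misses. For one or two certificates, the worst-case size needed for the guarantee (7) is $d^{\Theta(\sigma^2)}$ in the parameter range of Theorem 3.

Three questions remain. First, Theorem 3 concerns all inequalities valid for the survivor sets, and a smaller formulation might exist for the SCG cuts alone. Second, we do not know whether the exponent must grow exponentially in $m$. Third, each polytope $P_\Pi$ in (13) is safe on its own, and it would be useful to test whether a few of them already help in a solver.

## A Proofs in Section 2 and Section 4

### A.1 Proof of Proposition 2

Put $p=\hat p+2A^\top u/\gamma$, so that $s_i(u)=\gamma p_i^2/4$. Expanding $\mathcal L$ at $\hat\beta$ gives

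$$\mathcal L(\beta)+\gamma\sum_i\Big(p_i\beta_i-\frac{p_i^2}4z_i\Big)=D(u,z)+\|A(\beta-\hat\beta)+u\|^2.\tag{15}$$

Since $\beta_i^2/z_i\ge p_i\beta_i-p_i^2z_i/4$, we obtain $D(u,z)\le f(z)$.

For $u=u(\bar z)$ and $\beta=\beta(\bar z)$, the square in (15) vanishes and $p=p(\bar z)$. This proves part 2. Optimality of $\beta(\bar z)$ gives $\beta_i=\bar z_ip_i/2$ for all $i$. The preceding inequality is then tight at $z=\bar z$, which completes part 1.

For $z$ in a neighborhood of the cube, $D(\cdot,z)$ is a strictly concave quadratic. Its maximum is therefore differentiable in $z$, with tangent $D(u(\bar z),\cdot)$ at $\bar z$. If $\bar z$ minimizes $f$ over $Z^k_{\rm relax}(S,N)$, it also minimizes this tangent there. The vertices of that polytope are binary, so part 3 follows from parts 1 and 2. Its last statement uses $u(\hat z)=0$. □

### A.2 Proof of Claim 1

The case $R=0$ is trivial. For $b_i\ne0$, let $\phi_i=b_i/\|b_i\|$. Let $\mathcal N$ consist of all sums of at most $1/\kappa^2$ vectors of the form $\pm\kappa R\phi_i$, with repetitions allowed.

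Given $\Delta$, start from $\Delta'=0$. While $|\langle\phi_i,\Delta-\Delta'\rangle|>\kappa R$ for some $i$, add $\pm\kappa R\phi_i$ to $\Delta'$, using the sign of that inner product. Each step lowers $\|\Delta-\Delta'\|^2$ by more than $\kappa^2R^2$. The initial value is at most $R^2$, so the process stops within $1/\kappa^2$ steps. □

### A.3 Proof of Claim 2

Consider the polytope of all $x\in[0,1]^d$ that agree with $z$ outside $J$, have the same cell sums as $z$, and satisfy $\langle s^j,x\rangle=\langle s^j,z\rangle$ for all $j$. It contains $z$, so it suffices to decompose each vertex $x$.

Suppose that $x$ has $a$ fractional coordinates, lying in $b$ cells. Their columns in the equality system are linearly independent, so $a\le b+m$. Each of these cells has an integer sum, so $a\ge2b$. Hence $a\le2m$.

A slice of a cube with a fixed integer coordinate sum has binary vertices. Applying this cell by cell, $x$ is a convex combination of binary points $z'$ with the same cell sums. These points agree with $x$ on its integer coordinates. Each lies in $Z^k$ and satisfies $\|z'-x\|_1\le2m$.

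On each cell, $z'-x$ sums to zero. Subtracting from $s^j$ the midpoint of its range on that cell therefore leaves the inner product unchanged. We conclude that

$$|\langle s^j,z'-z\rangle|=|\langle s^j,z'-x\rangle|\le\tfrac\alpha2\|z'-x\|_1\le m\alpha.\qquad\square$$

### A.4 Proof of Claim 3

Let $H=\langle e_U,Az\rangle$ and $j=|H-|U||\ge1$. Since $\langle a_i,e_U\rangle\in\{0,1,2\}$,

$$\sum_iz_i\langle a_i,e_U\rangle^2\le2H\le2(|U|+j).$$

With the sign of $u=\pm te_U$ chosen as in the claim, (14) gives

$$D(u,z)+n\ \ge\ 2tj-t^2(3|U|+2j)\ \ge\ j\big(2t-t^2(3|U|+2)\big)=jt\ \ge\ t.\qquad\square$$
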